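# How Much Does Unlabeled Data Speed up Prediction Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Urner, Ben-David and Shalev-Shwartz showed that, under a cluster assumption, unlabeled data reduces the number of labels needed to learn a halfspace. They interpreted this as a gain in prediction time. We ask how large the gain is: how many halfspaces must a supervised learner combine to be as accurate as the best semi-supervised learner of one halfspace, given the same number of labels? We determine this number, and the tradeoff between labels and time leading up to it, up to logarithmic factors. Suppose that clusters in $[0,1]^d$ are separated by $\lambda$. With $m$ labels and $3\le s\le\lambda^{-1/2}$ halfspaces, the optimal supervised excess error is $\lambda^{-(d+1)/2}/(sm)$. The optimal semi-supervised excess error is $\lambda^{-d/2}/m$. So the answer is $\lambda^{-1/2}$, and three halfspaces learned without unlabeled data already improve on the original semi-supervised guarantee of $\lambda^{-d}/m$ when $d\ge2$. We prove a corresponding tradeoff under polynomial probabilistic Lipschitzness. In both settings, for any fixed number $s\ge3$ of halfspaces, unlabeled data is worth exactly one dimension.

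## 1. Introduction

A common way to obtain a fast classifier is to train a slow one, let it label a large unlabeled sample, and fit a fast one to the result. Urner et al. (2011) analyzed this form of semi-supervised learning (SSL), with halfspaces as their main example of fast classifiers. They showed that about $1/\epsilon$ labels suffice to come within $\epsilon$ of the best halfspace when the labels come from a known VC class, or satisfy a cluster assumption that they called probabilistic Lipschitzness. A supervised learner that must output a halfspace needs about $1/\epsilon^2$ labels.

This shows that a supervised learner needs more than one halfspace to keep up. It does not show how many more. If a few suffice, unlabeled data saves only a constant factor in prediction time. If the whole slow classifier is needed, the saving is enormous.

We measure the saving by letting the supervised learner output a weighted vote of $s$ halfspaces, or a decision tree with $s$ linear tests. It still competes with the best single halfspace. The table gives the excess error for clusters at distance $\lambda$ in a fixed dimension $d$, for large $m$ and up to logarithmic factors.

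| Learner | Unlabeled data | Halfspaces used | Excess error |
|---|---|---|---|
| Optimal | no | 1 or 2 | $m^{-1/2}$ |
| Guarantee of Urner et al. | yes | 1 | $\lambda^{-d}/m$ |
| Optimal | no | $3\le s\le\lambda^{-1/2}$ | $\lambda^{-(d+1)/2}/(sm)$ |
| Optimal | yes | 1 | $\lambda^{-d/2}/m$ |

The third row is our main result. It shows that the known SSL guarantee can be met, and for $d\ge2$ improved, by a supervised learner whose predictor is three times slower. It also shows that the best SSL learner does achieve an unbounded speed-up. Matching that learner takes a vote of about $\lambda^{-1/2}$ halfspaces, or a tree of depth about $\frac12\log_2(1/\lambda)$.

The same holds when the mass within distance $\lambda$ of the opposite label is at most $\lambda^\alpha$. The optimal SSL rate is then $m^{-(2\alpha+d)/(2\alpha+2d)}$. For every fixed $s\ge3$, the optimal supervised rate is this expression with $d+1$ in place of $d$. The two rates meet at $s=m^{1/(2\alpha+2d)}$.

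### 1.1. Related work

Ben-David & Urner (2014) studied agnostic learning with deterministic labels, and Göpfert et al. (2019) studied when unlabeled data improves minimax rates. Hu & Peale (2023) and Ashkezari & Urner (2025) bounded the sample complexity of competing with one class when another generates the labels. These works treat proper learners or learners with unrestricted output. Other work gives upper bounds on prediction cost, by approximate nearest neighbor search (Gottlieb et al., 2014) or by distillation (Altabaa et al., 2026). We know of no earlier matching bounds on the speed-up due to unlabeled data under a cluster assumption.

The closest result to our upper bounds is by Bousquet & Zhivotovskiy (2021), who build on the star algorithm of Audibert (2007). Their learner selects two hypotheses and abstains where they disagree. It attains a fast rate if abstaining costs slightly less than guessing. They remove the abstentions for classes of finite combinatorial diameter, a condition that halfspaces fail, and also give a distribution-dependent version of this result. Our Lemma 1 is an adaptive variant of their argument. We fill the region of disagreement with a weak hypothesis, as in the boosting construction of Schapire (1990).

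Alon et al. (2023) connected the strength of halfspaces as weak hypotheses to geometric discrepancy, where the exponent $(d+1)/2$ goes back to Alexander (1990). Mao et al. (2024) used the Radon transform to write functions with $(d+1)/2$ square-integrable derivatives as mixtures of halfspaces. Our Lemma 3 follows that method. It adds explicit constants and a gain that is linear in the number of parallel halfspaces allowed. Our lower bound uses the coloring of matched pairs, a standard tool of discrepancy theory (Matoušek, 1999).

The SSL rate serves as our yardstick. Its upper bound is a routine application of the correction used in prediction-powered inference (Angelopoulos et al., 2023) and doubly robust self-training (Zhu et al., 2023).

### 1.2. Outline of the paper

Section 2 explains the algorithms and the obstruction informally. Section 3 gives the definitions, upper bounds and lower bounds, and combines them in Corollary 9. Section 4 states the limits of the results.

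## 2. The algorithmic paradigm

A proper learner converges slowly when two halfspaces disagree on a large region and have almost the same error, because it has to find out which one is better. In that situation each halfspace is right on about half of the region. Any classifier that does slightly better than chance there improves on both.

Our learners therefore output a majority $\mathrm{Maj}(h_1,h_2,w)$, where $h_1,h_2$ are halfspaces and $w$ is a fast *tie-breaker*. If the region has mass $r$, the uncertainty about the better halfspace costs about $\sqrt{r/m}$. A tie-breaker with advantage $1/M$ gains about $r/M$. The difference is $O(M/m)$ for every $r$.

### 2.1. Breaking ties with one halfspace

Separated clusters can have very complicated shapes. Even so, under every weighting of their points, some halfspace has advantage of order $\lambda^{(d+1)/2}$. We show this by smoothing the labeling function and writing the result as a mixture of halfspaces. The mixture is used only in the analysis.

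### 2.2. Breaking ties with parallel halfspaces

A tie-breaker made of $k\le\lambda^{-1/2}$ parallel halfspaces can have $k$ times this advantage. Fitting it directly would multiply the complexity term in our bound by $k$ and cancel the gain. Instead, we train a nearest neighbor (NN) rule on half of the sample, decompose that rule into a mixture, and draw a list of candidates from the mixture. Choosing from the list costs only a logarithmic factor.

No better use of $s$ halfspaces is possible. On a grid of spacing about $\lambda$, give opposite labels to paired neighbors. A predictor gains only on the pairs that it separates, and a hyperplane separates few of them.

## 3. Formal presentation of our results

Let $X=[0,1]^d$. A task $P=(D,f)$ consists of a distribution $D$ on $X$ and a measurable labeling function $f:X\to\{\pm1\}$. Let $H$ be the class of open and closed halfspace classifiers, including both constants. Write
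$$\mathrm{Err}_P(p)=\Pr_{x\sim D}[p(x)\ne f(x)],\qquad \mathrm{opt}_H(P)=\inf_{h\in H}\mathrm{Err}_P(h).$$
For a labeled sample $S$, let $\mathrm{Err}_S$ be the empirical error, and let $\mathrm{dis}_S(p,h)$ be the fraction of $S$ on which $p$ and $h$ differ. The letters $C,c$ denote positive constants that depend only on their subscripts.

A point $x$ is *$\lambda$-interior* for $f$ if $f(z)=f(x)$ for all $z\in X$ with $\|z-x\|\le\lambda$. For a nondecreasing $\phi:(0,1/8]\to[0,1]$, let $\mathcal P_\phi$ be the set of tasks satisfying
$$\Pr_{x\sim D}[x\text{ is not }\lambda\text{-interior for }f]\le\phi(\lambda)\qquad\text{for all }\lambda\in(0,1/8].$$
This is the probabilistic Lipschitzness of Urner et al., with no constraint at scales above $1/8$. Throughout, $\lambda\in(0,1/8]$.

Let $\mathcal F_s$ consist of all votes $\mathrm{sign}(a_0+\sum_{i\le s}a_ih_i)$ with $h_i\in H$, and all binary decision trees with at most $s$ internal nodes, each testing a member of $H$. Define
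$$R_s(m,\phi)=\inf_A\sup_{P\in\mathcal P_\phi}\mathbb E\big[(\mathrm{Err}_P(A(S))-\mathrm{opt}_H(P))_+\big].$$
Here $S$ is an i.i.d. labeled sample of size $m$, and $A$ ranges over randomized learners with outputs in $\mathcal F_s$. Define $R^{\rm ssl}_s(m,\phi)$ in the same way for learners that are also given $D$.

We use three standard facts. The first two can be found in Boucheron et al. (2005, Sections 3 and 5.1).

**(F1)** Suppose a family of sets has at most $\Pi$ traces on any $2m$ points, and let $a=(\ln\Pi+\ln(8/\delta))/m$. With probability at least $1-\delta$, the true and empirical masses $\pi,\hat\pi$ of every set in the family satisfy $\pi-\hat\pi\le2\sqrt{a\pi}$ and $\hat\pi-\pi\le2\sqrt{a\hat\pi}$. Consequently $|\pi-\hat\pi|\le2\sqrt{a\hat\pi}+4a$.

**(F2)** For a class of VC dimension $v\ge1$, fixed points $x_1,\dots,x_j$ and independent uniform signs $\epsilon_i$, we have $\mathbb E\sup_h|\sum_{i\le j}\epsilon_ih(x_i)|\le C\sqrt{vj}$.

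**(F3)** The probability that a fresh point from $D$ is farther than $\rho$ from each of $n$ i.i.d. points is at most $\lceil\sqrt d/\rho\rceil^d/n$. To see this, divide $X$ into cubes of diameter at most $\rho$ and apply $t(1-t)^n\le1/n$ to the mass $t$ of each cube.

**The voting procedure.** Let $W$ be a class of tie-breakers that contains both constants and realizes at most $\Gamma$ labelings on any $2m$ points. Put
$$a=\frac{3(d+1)\ln(2m+1)+\ln\Gamma+\ln(16/\delta)}{m}.$$
The procedure $\mathrm{Vote}(S,W,\delta)$ returns a classifier $p=\mathrm{Maj}(h_1,h_2,w)$, with $h_1,h_2\in H$ and $w\in W$, that minimizes
$$U(p)=\max_{h\in H}\Big[\mathrm{Err}_S(p)-\mathrm{Err}_S(h)+3\sqrt{a\,\mathrm{dis}_S(p,h)}\Big].$$

Call $g:X\to\mathbb R$ an *$M$-mixture of $W$* if $g=M\,\mathbb E_{w\sim Q}\,w$ for some distribution $Q$ on $W$. Adding equal mass on the two constants shows that such a $g$ is also an $M'$-mixture for every $M'\ge M$. Let
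$$\beta_S(g)=\frac1m\sum_{(x,y)\in S}\big(\tfrac12-y\,g(x)\big)_+ .$$

**Lemma 1.** *With probability at least $1-\delta$, the output $p$ of $\mathrm{Vote}(S,W,\delta)$ satisfies*
$$\mathrm{Err}_P(p)\le\mathrm{opt}_H(P)+26Ma+6\sqrt{a\,\beta_S(g)}$$
*simultaneously for all $M\ge1$ and all $M$-mixtures $g$ of $W$.*

*Proof.* For a candidate $p$ and $h\in H$, consider the set where only $p$ errs and the set where only $h$ errs. By Sauer's lemma, these sets have at most $2(2m+1)^{3(d+1)}\Gamma$ traces on $2m$ points. The two empirical masses sum to $\mathrm{dis}_S(p,h)$. So (F1) gives, with probability at least $1-\delta$, for all $p$ and $h$,
$$\mathrm{Err}_P(p)-\mathrm{Err}_P(h)\le\mathrm{Err}_S(p)-\mathrm{Err}_S(h)+3\sqrt{a\,\mathrm{dis}_S(p,h)}+8a\le U(p)+8a.\tag{1}$$

It remains to find one candidate with small $U$. Fix $g$ and $M$, write $\beta=\beta_S(g)$, and take $0<\kappa\le1/(4M)$. Let $h_1$ minimize $\mathrm{Err}_S$ over $H$. Let $h_2$ minimize $\mathrm{Err}_S(h)-\kappa\,\mathrm{dis}_S(h,h_1)$ over $H$. Put $u=\mathrm{dis}_S(h_1,h_2)$ and
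$$\gamma(w)=\frac1m\sum_{(x,y)\in S}y\,w(x)\,\mathbf 1[h_1(x)\ne h_2(x)].$$
We have $\mathbb E_Q\gamma(w)\ge(u/2-\beta)/M$, and one of the two constants has $\gamma\ge0$. Hence some $w\in W$ satisfies
$$\gamma(w)\ge(u/2-\beta)_+/M\ge4\kappa(u/2-\beta).$$

Let $p_0=\mathrm{Maj}(h_1,h_2,w)$. Exactly one of $h_1,h_2$ errs at each point where they differ, so
$$\mathrm{Err}_S(p_0)=\frac{\mathrm{Err}_S(h_1)+\mathrm{Err}_S(h_2)-\gamma(w)}2\le\frac{\mathrm{Err}_S(h_1)+\mathrm{Err}_S(h_2)}2-\kappa u+2\kappa\beta.$$
For every $h\in H$, the choice of $h_1$ and $h_2$ gives
$$\mathrm{Err}_S(h_1)\le\mathrm{Err}_S(h),\qquad \mathrm{Err}_S(h_2)\le\mathrm{Err}_S(h)-\kappa\,\mathrm{dis}_S(h,h_1)+\kappa u.$$
Since $\mathrm{dis}_S(p_0,h_1)\le u$, it follows that
$$\mathrm{Err}_S(p_0)-\mathrm{Err}_S(h)\le-\frac\kappa2\big(\mathrm{dis}_S(h,h_1)+u\big)+2\kappa\beta\le-\frac\kappa2\mathrm{dis}_S(p_0,h)+2\kappa\beta.$$
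For all $t\ge0$ we have $3\sqrt{at}-\kappa t/2\le9a/(2\kappa)$. Therefore $U(p_0)\le9a/(2\kappa)+2\kappa\beta$. The choice $\kappa=\min\{1/(4M),\frac32\sqrt{a/\beta}\}$ gives $U(p_0)\le18Ma+6\sqrt{a\beta}$. Together with (1), this proves the lemma. □

### 3.1. Supervised learning with three halfspaces

The first scenario of Urner et al. has labels given by a union of halfspaces.

**Corollary 2.** *If $f$ is a union of $q$ halfspaces, then with probability at least $1-\delta$ the output of $\mathrm{Vote}(S,H,\delta)$ has error at most $\mathrm{opt}_H(P)+Cq\,(d\ln(2m)+\ln(1/\delta))/m$.*

*Proof.* If $f=\max_i h_i$, then $g=(h_1+\dots+h_q+q-1)/2$ is a $q$-mixture of $H$, and $fg\ge1/2$ everywhere. Apply Lemma 1 with $\beta_S(g)=0$. □

For $d\ge2$, these unions have VC dimension $\Omega(dq)$. So three halfspaces match the SSL guarantee in Theorem 2 of Urner et al., up to a logarithmic factor, without unlabeled data and without knowing $q$.

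We now turn to the cluster assumption. Let $W_k$ be the class of classifiers $x\mapsto\chi(\langle\theta,x\rangle)$, where $\chi:\mathbb R\to\{\pm1\}$ is a step function with at most $k$ jumps. Thus $W_1=H$.

**Lemma 3.** *Let $f:X\to\{\pm1\}$ be measurable, let $k\ge1$, and put*
$$M_k(\lambda)=\Big(\frac{\sqrt d}{\lambda}\Big)^{d/2}\Big(3+\frac{5d^{5/4}}{k\sqrt\lambda}\Big).$$
*There is an $M_k(\lambda)$-mixture $g$ of $W_k$ such that $|g|\le1$ on $X$, and $f(x)g(x)\ge1/2$ at every $\lambda$-interior point $x$.*

*Proof.* **Smoothing.** For $z\in[-\lambda,1+\lambda]^d$, let $F(z)$ be the value of $f$ at the point of $X$ nearest to $z$. Set $F=0$ elsewhere. Define
$$g(x)=\mathbb E\,F(x+\sigma G),\qquad \sigma=\frac{\lambda}{2\sqrt d},$$
where $G$ is a standard Gaussian vector. Clearly $|g|\le1$. Projection onto $X$ is 1-Lipschitz, so if $x$ is $\lambda$-interior then $F=f(x)$ on the ball of radius $\lambda$ around $x$. Markov's inequality gives $\Pr[\sigma^2\|G\|^2>\lambda^2]\le1/4$. Hence $f(x)g(x)\ge3/4-1/4=1/2$.

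**Decomposition by direction.** With $\hat F(\xi)=\int F(z)e^{-i\langle\xi,z\rangle}dz$, we have $\hat g(\xi)=\hat F(\xi)e^{-\sigma^2\|\xi\|^2/2}$. Fourier inversion in polar coordinates gives
$$g(x)=\int_{\mathbb S^{d-1}}\psi_\theta(\langle\theta,x\rangle)\,d\theta,\qquad \psi_\theta(t)=(2\pi)^{-d}\,\mathrm{Re}\int_0^\infty\hat g(\rho\theta)\rho^{d-1}e^{i\rho t}\,d\rho.$$
Here $d\theta$ is surface measure, of total mass $2\pi^{d/2}/\Gamma(d/2)$, and in this proof $\Gamma$ is the gamma function. Each $\psi_\theta$ is smooth. The interval $I_\theta=\{\langle\theta,x\rangle:x\in X\}$ has length at most $\sqrt d$. Put
$$A_\theta=\sup|\psi_\theta|,\qquad V_\theta=\int_{I_\theta}|\psi_\theta'|,\qquad B^2=\|F\|_2^2\,(4\pi\sigma^2)^{-d/2}.$$
Since $\|F\|_2^2=(1+2\lambda)^d$ and $1+2\lambda\le\sqrt\pi$, we have $B\le(\sqrt d/\lambda)^{d/2}$.

By Cauchy–Schwarz and Plancherel's theorem,
$$\int A_\theta\,d\theta\le(2\pi)^{-d}\|\hat g\|_1\le(2\pi)^{-d/2}\|F\|_2\,(\pi/\sigma^2)^{d/4}=B.\tag{2}$$
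Applying Plancherel's theorem first in one dimension and then in $d$ dimensions,
$$\int\!\!\int_{\mathbb R}\psi_\theta'(t)^2\,dt\,d\theta\le(2\pi)^{1-2d}\int|\hat g(\xi)|^2\|\xi\|^{d+1}d\xi\le(2\pi)^{1-d}\|F\|_2^2\,\max_{\rho\ge0}\rho^{d+1}e^{-\sigma^2\rho^2}.$$
The maximum equals $\sigma^{-(d+1)}(\frac{d+1}{2e})^{(d+1)/2}$. The inequalities $(t/e)^t\le\Gamma(t+1)$ and $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$ give
$$\Big(\frac{d+1}{2e}\Big)^{(d+1)/2}\le\frac{d+1}2\,\Gamma\Big(\frac{d+1}2\Big)\le d\sqrt{d/2}\;\Gamma(d/2).$$
Cauchy–Schwarz over the pairs $(\theta,t)$ with $t\in I_\theta$ now yields
$$\Big(\int V_\theta\,d\theta\Big)^2\le\sqrt d\cdot\frac{4\pi B^2}{\sigma}\cdot d\sqrt{d/2}=\frac{4\sqrt2\,\pi\,d^{5/2}B^2}{\lambda}\le\frac{25\,d^{5/2}B^2}{\lambda}.\tag{3}$$

**Decomposition into steps.** For each $\theta$,
$$\psi_\theta(t)=\frac12\int_{-A_\theta}^{A_\theta}\mathrm{sign}(\psi_\theta(t)-z)\,dz.$$
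For almost every $z$, the integrand is a step function on $I_\theta$ with a finite number $n(z)$ of jumps. By the coarea formula, $\int n(z)\,dz\le V_\theta$.

Consider a $\{\pm1\}$-valued step function with $n$ jumps. Divide the jumps into $\lceil n/k\rceil$ consecutive groups of at most $k$. Consecutive jumps have opposite signs, so each group is the set of signed jumps of some $\{\pm1\}$-valued step function. The sum of these functions differs from the original by a constant of absolute value at most $\lceil n/k\rceil+1$. The original is therefore a linear combination of step functions with at most $k$ jumps, with total absolute weight at most $2n/k+3$.

Integrating over $z$ and $\theta$ represents $g$ on $X$ as a signed mixture of $W_k$ of total weight at most $\int(3A_\theta+V_\theta/k)\,d\theta$. By (2) and (3), this is at most $M_k(\lambda)$. The class $W_k$ is closed under negation, so the weights can be made nonnegative. □

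**Theorem 4.** *Let $P\in\mathcal P_\phi$, fix $\lambda$, and put $\Lambda=d\ln(2m)+\ln(1/\delta)$. With probability at least $1-\delta$, the majority of three halfspaces returned by $\mathrm{Vote}(S,H,\delta/2)$ has error at most*
$$\mathrm{opt}_H(P)+C\left(\sqrt{\frac{\phi(\lambda)\Lambda}{m}}+d\Big(\frac{\sqrt d}{\lambda}\Big)^{(d+1)/2}\frac{\Lambda}{m}\right).$$

*Proof.* Take $g$ from Lemma 3 with $k=1$, and note that $M_1(\lambda)\le7d(\sqrt d/\lambda)^{(d+1)/2}$. Then $\beta_S(g)$ is at most $3/2$ times the fraction of sample points that are not $\lambda$-interior. By Bernstein's inequality, this fraction is at most $2\phi(\lambda)+2\ln(2/\delta)/m$ with probability at least $1-\delta/2$. Apply Lemma 1, in which $a\le C\Lambda/m$. □

The constant is absolute, and the learner knows neither $\phi$ nor $\lambda$. When $\phi(\lambda)=0$, the leading factor in the label complexity is $(\sqrt d/\lambda)^{(d+1)/2}$. In Theorem 7 of Urner et al., which uses unlabeled data, it is $(\sqrt d/\lambda)^d$.

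### 3.2. Supervised learning with more halfspaces

**Theorem 5.** *For all $s\ge3$, $m\ge2$, $\phi$ and $\lambda$,*
$$R_s(m,\phi)\le C_d\left(\sqrt{\frac{\phi(\lambda)\ln m}{m}}+\Big(\lambda^{-d/2}+\frac{\lambda^{-(d+1)/2}}{s}\Big)\frac{\ln m}{m}\right).$$
*The bound is attained by a learner that knows neither $\phi$ nor $\lambda$. Its output is a vote of $s$ halfspaces that can also be evaluated by a tree of depth $2+\lceil\log_2(s-1)\rceil$.*

*Proof.* Put $k=s-2$, so that $k\ge s/3$. The learner proceeds as follows.

1. Take disjoint subsamples $S_1,S_2$ of size $\lfloor m/2\rfloor$. Let $f_1$ be the NN rule of $S_1$.
2. For each $\mu=2^{-j}$ with $3\le j\le\lceil\log_2(6m^2)\rceil$, apply Lemma 3 to $f_1$ at scale $\mu$. Draw $m^2$ independent members of $W_k$ from the resulting distribution.
3. Let $W$ consist of all these draws and the two constants. Return $\mathrm{Vote}(S_2,W,1/m)$.

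A member $w$ of $W_k$ is a constant plus a linear combination of $k$ parallel halfspaces. So the output $\mathrm{sign}(h_1+h_2+w)$ is a vote of $s$ halfspaces. Evaluating $w$ by binary search gives the stated depth.

We may assume $\lambda\ge m^{-2}$, since otherwise the bound is trivial. Then one of the scales satisfies $\lambda/6<\mu\le\lambda/3$. Let $g$ be the mixture at this scale, let $M=M_k(\mu)$, and let $\tilde g$ be $M$ times the average of the $m^2$ draws. Then $\tilde g$ is an $M$-mixture of $W$, and $\mathbb E|\tilde g(x)-g(x)|\le M/m$ for each $x$.

Suppose $x$ is $\lambda$-interior for $f$ and lies within $\lambda/3$ of a point of $S_1$. For each $z\in X$ with $\|z-x\|\le\lambda/3$, the nearest neighbor of $z$ is within $2\lambda/3$ of $z$, and hence within $\lambda$ of $x$. So $f_1(z)=f(x)$. It follows that $x$ is $\mu$-interior for $f_1$ and that $f(x)g(x)\ge1/2$.

Since $S_2$ is independent of $S_1$ and of the draws, (F3) gives
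$$\mathbb E\,\beta_{S_2}(\tilde g)\le\frac32\Big(\phi(\lambda)+\frac{C_d\lambda^{-d}}{m}\Big)+\frac Mm.$$
The list $W$ has size polynomial in $m$, so Lemma 1 applies, conditionally on $W$, with $a\le C_d\ln m/m$. By Jensen's inequality, the expected positive part of the excess error is at most
$$26Ma+6\sqrt{a\,\mathbb E\beta_{S_2}(\tilde g)}+1/m.$$
Substituting $1\le M\le C_d(\lambda^{-d/2}+\lambda^{-(d+1)/2}/s)$ completes the proof. □

### 3.3. Lower bounds for supervised learners

**The grid.** Given $\lambda$, let $\ell$ be the largest even integer not exceeding $1/(4\lambda)$. Then $\ell\ge1/(8\lambda)$. Divide $[0,1/2]^d$ into $N=\ell^d$ equal cubes, and let $Z$ be the set of their centers. Extend any labeling of $Z$ to $X$ by making it constant on each cube and $+1$ elsewhere. Let $x_0=(1,\dots,1)$. We use two properties.

- Every marginal that puts mass at most $\phi(\lambda)$ on $Z$, and the rest on $x_0$, gives a task in $\mathcal P_\phi$. Indeed, $x_0$ is $\frac18$-interior, and the centers are $\mu$-interior for all $\mu<\lambda$.
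- For each $b\in\{\pm1\}$, some halfspace $h_b$ equals $b$ on $Z$ and is correct at $x_0$.

We also need to count predictors. By Sauer's lemma, $s$ halfspaces can be chosen on $N$ points in at most $(N+1)^{(d+1)s}$ ways. They can then be combined in at most $(N+1)^{s+1}$ ways by a vote, and in $2^{O(s)}$ ways by a tree whose nodes they fill in a fixed order. So $\mathcal F_s$ realizes at most $(N+1)^{Cds}$ labelings on any $N$ points. In particular, it has finite VC dimension.

**Theorem 6.** *There is $c_d\in(0,1]$ such that, for all $s,m,\phi$ and $\lambda$, the following holds. If*
$$K=\min\left\{\sqrt{m\,\phi(\lambda)},\ \frac{c_d\,\lambda^{-(d+1)/2}}{s\sqrt{\ln(1/\lambda)}}\right\}\ge1,$$
*then $R_s(m,\phi)\ge K/(24m)$. This remains true if the learner knows the labeling function.*

*Proof.* The set $Z$ lies on $\ell^{d-1}$ lines parallel to the first axis. On each line, split the points into disjoint pairs of neighbors. Label each pair $(+1,-1)$ or $(-1,+1)$, independently and uniformly.

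A halfspace changes value at most once along a line. Hence a fixed $p\in\mathcal F_s$ separates at most $s\ell^{d-1}$ pairs. Each of these contributes an independent $\pm2$ to $\sum_Zf(x)p(x)$, and the other pairs contribute zero. By Hoeffding's inequality,
$$\Pr\Big[\sum_{x\in Z}f(x)p(x)>\Delta\Big]\le\exp\Big(-\frac{\Delta^2}{8s\ell^{d-1}}\Big).$$
A union bound over the restrictions of $\mathcal F_s$ to $Z$ gives a labeling $f$ such that
$$\sum_{x\in Z}f(x)=0,\qquad \max_{p\in\mathcal F_s}\sum_{x\in Z}f(x)p(x)\le\Delta:=C_d\,s\,\ell^{(d-1)/2}\sqrt{\ln(1/\lambda)}.$$
Fix this $f$, and choose $c_d$ small enough that $K\le N/(12\Delta)$. Put $r=K^2/m\le\phi(\lambda)$ and $\eta=1/(3K)\le1/3$. Then $\Delta/N\le\eta/4$.

For $b\in\{\pm1\}$, let $D_b$ give mass $\frac rN(1+b\eta f(x))$ to each $x\in Z$, and mass $1-r$ to $x_0$. Both tasks $P_b=(D_b,f)$ lie in $\mathcal P_\phi$, and $\mathrm{Err}_{P_b}(h_b)=r(1-\eta)/2$. For $p\in\mathcal F_s$, let $\bar p$ be the average of $p$ over $Z$. Counting only errors on $Z$,
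$$\mathrm{Err}_{P_b}(p)\ge\frac r2-\frac r{2N}\sum_{x\in Z}f(x)p(x)-\frac{r\eta}2\,b\bar p.$$
Therefore
$$\mathrm{Err}_{P_b}(p)-\mathrm{opt}_H(P_b)\ge\frac{r\eta}2\Big(\frac34-b\bar p\Big).\tag{4}$$

The Kullback–Leibler divergence between $P_{+1}$ and $P_{-1}$ is $r\eta\ln\frac{1+\eta}{1-\eta}\le3r\eta^2=1/(3m)$. By Pinsker's inequality, the two laws of $S$ are at total variation distance less than $1/2$. So, for uniform $b$, the output of any learner satisfies $\mathbb E[b\bar p]\le1/2$. By (4), its expected excess error is at least $r\eta/8=K/(24m)$. □

The restriction to $s\ge3$ in the upper bounds is necessary. The proof adds one point to the example in Theorem 4 of Urner et al.

**Proposition 7.** *For every $\phi$ and $m$, we have $R_1(m,\phi)\ge R_2(m,\phi)\ge1/(36\sqrt m)$.*

*Proof.* Place four points at positions $0,\frac13,\frac23,1$ on an edge of $X$, with labels $-1,+1,-1,+1$. Extend the labels by the NN rule, so that all four points are $\frac18$-interior. Let $\eta=1/(3\sqrt m)$. Under $P_b$, each endpoint has mass $1/3$, and each middle point $x$ has mass $(1+b\eta f(x))/6$.

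A halfspace can be correct everywhere except at the lighter middle point. A member of $\mathcal F_2$ changes sign at most twice along the edge, so it errs on at least one point. Its excess error is thus at least $\eta/3$, unless its only error is the lighter middle point, in which case it identifies $b$. As in the previous proof, the laws of $S$ are at total variation distance less than $1/2$. So, for uniform $b$, identification fails with probability at least $1/4$, and the expected excess error is at least $\eta/12$. □

Empirical risk minimization over $H$ attains the rate $m^{-1/2}$, by (F2).

### 3.4. Comparison with SSL

**Proposition 8.** *For all $m\ge2$, $\phi$ and $\lambda$,*
$$R_1^{\rm ssl}(m,\phi)\le C_d\Big(\sqrt{\frac{\phi(\lambda)}m}+\frac{\lambda^{-d/2}}m\Big),$$
*and $m^2$ unlabeled examples suffice to attain this bound. Conversely, if $K=\min\{\sqrt{m\phi(\lambda)},\lambda^{-d/2}\}\ge1$, then $R_s^{\rm ssl}(m,\phi)\ge c_{d,s}K/m$ for every $s\ge1$.*

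*Proof.* Take $S_1,S_2$ and the NN rule $f_1$ as in Theorem 5, and let $n=|S_2|$. By (F3), $\mathbb E\,\mathrm{Err}_P(f_1)\le\phi(\lambda)+C_d\lambda^{-d}/m$. Given an unlabeled sample $T$ of size $m^2$, return a halfspace that maximizes
$$\frac1{|T|}\sum_{x\in T}f_1(x)h(x)+\frac1n\sum_{(x,y)\in S_2}(y-f_1(x))h(x).$$
Given $f_1$, this is an unbiased estimate of $1-2\,\mathrm{Err}_P(h)$. The excess error is at most its largest deviation over $H$. By symmetrization and (F2), the first sum contributes at most $C_d/m$ in expectation. In the second sum, only the mistakes of $f_1$ give nonzero terms. So symmetrization, (F2) and Jensen's inequality bound its contribution by $C_d\sqrt{\mathbb E\,\mathrm{Err}_P(f_1)/n}$. This proves the upper bound.

For the lower bound, choose $J=\min\{N,\lfloor m\phi(\lambda)\rfloor\}\ge c_dK^2$ points of $Z$. Give each of them mass $\rho/m$, for a constant $\rho\in(0,1]$, and put the remaining mass on $x_0$. Label the chosen points independently and uniformly. Comparison with $h_{+1}$ and $h_{-1}$ shows that the excess error of any $p$ is at least
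$$\frac\rho{2m}\Big(\Big|\sum f(x)\Big|-\sum f(x)p(x)\Big),$$
where both sums range over the chosen points.

By Khintchine's inequality, the first term in parentheses has expectation at least $\sqrt{J/3}$. Points absent from $S$ contribute zero to the expectation of the second term. The set of observed points is independent of the labels and has expected size at most $\rho J$. By (F2), the second term therefore has expectation at most $C_{d,s}\sqrt{\rho J}$. Taking $\rho$ small enough in terms of $d$ and $s$ proves the claim. □

We can now answer the question in the title. Below, $\Theta$ hides constants depending on $d$ and $\alpha$, and $\tilde\Theta$ also hides powers of $\ln m$.

**Corollary 9.**

*(a) Separated clusters. Let $\phi$ equal $0$ below $\lambda_0$ and $1$ from $\lambda_0$ on, where $\lambda_0$ is sufficiently small in terms of $d$. Let $m\ge\lambda_0^{-(d+1)}$ and $s^*=\lambda_0^{-1/2}$. For $3\le s\le s^*$,*
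$$R_s(m,\phi)=\tilde\Theta\Big(\frac{\lambda_0^{-(d+1)/2}}{s\,m}\Big),\qquad R_1^{\rm ssl}(m,\phi)=\Theta\Big(\frac{\lambda_0^{-d/2}}m\Big).$$

*(b) Polynomial decay. Let $\phi(\lambda)=\lambda^\alpha$ with $\alpha>0$, let $m$ be sufficiently large, and let $s^*=m^{1/(2\alpha+2d)}$. For $3\le s\le s^*$,*
$$R_s(m,\phi)=\tilde\Theta\Big(m^{-\frac{2\alpha+d+1}{2\alpha+2d+2}}\;s^{-\frac{\alpha}{\alpha+d+1}}\Big),\qquad R_1^{\rm ssl}(m,\phi)=\Theta\Big(m^{-\frac{2\alpha+d}{2\alpha+2d}}\Big).$$

*In both cases, to achieve excess error at most $C\ln m\cdot R_1^{\rm ssl}(m,\phi)$ without unlabeled data, for a sufficiently large $C=C_{d,\alpha}$, it is necessary and sufficient to use votes of $\tilde\Theta(s^*)$ halfspaces, or trees of depth $\log_2s^*\pm O(\log\log m)$.*

*Proof.* For (a), apply the upper bounds of Theorem 5 and Proposition 8 at $\lambda_0/2$. Apply the lower bounds of Theorem 6 and Proposition 8 at $\lambda_0$. The assumptions ensure that, in both lower bounds, $K$ equals the second term of the minimum and is at least $1$.

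For (b), apply Proposition 8 at $\lambda=m^{-1/(\alpha+d)}$. Apply Theorems 5 and 6 at $\lambda=(ms^2)^{-1/(\alpha+d+1)}$, where
$$\sqrt{m\lambda^\alpha}=\lambda^{-(d+1)/2}/s.$$
The condition $s\le s^*$ is equivalent to $s\le\lambda^{-1/2}$. So this common value is at least $\lambda^{-d/2}$, and $K\ge1$ for large $m$. Both theorems then give $\sqrt{\lambda^\alpha/m}$ up to logarithmic factors, which is the stated rate.

At $s=\lfloor s^*\rfloor$, the upper bound is $O(\ln m)$ times the SSL rate. For smaller $s$, the ratio $R_s/R_1^{\rm ssl}$ is $\tilde\Theta(s^*/s)$ in (a) and $\tilde\Theta((s^*/s)^{\alpha/(\alpha+d+1)})$ in (b). This proves the claim for votes. A tree of depth $t$ belongs to $\mathcal F_{2^t}$, which gives the lower bound on depth. Theorem 5 gives the upper bound. □

**Remark 10.** By Proposition 8, the SSL rate is the same for every fixed $s$. For every fixed $s\ge3$, the supervised rate in dimension $d$ therefore equals the SSL rate in dimension $d+1$, up to logarithmic factors. In case (b), the NN analysis of Urner et al. gives the rate $m^{-\alpha/(\alpha+d)}$. Three halfspaces learned without unlabeled data achieve a strictly better exponent for every $\alpha$ and $d$.

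## 4. Scope of the results

Our lower bounds count linear tests, and for trees they concern worst-case depth. Some restriction on the computational model is needed: with unit-cost rounding and table lookup, a histogram rule is about as fast as a halfspace. We do not address training time.

The upper and lower bounds differ by logarithmic factors, and they match only for fixed $d$. We determine the supervised rate up to the size $s^*$ at which it meets the SSL rate of one halfspace. The optimal rates for larger predictors remain open.
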